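\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbb A}}
\newcommand{\I}{{\mathbb I}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\hW}{\widehat W}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bF}{{\bf F}}
\newcommand{\T}{{\mathsf T}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[A converse to the perceptron theorem]{A converse to the perceptron convergence theorem for hypercomplex valued neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

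\begin{abstract}
We determine the multivalued neurons over finite dimensional real unital algebras for which the perceptron convergence theorem holds. The algebra need not be commutative or associative, and the activation function is subject only to a mild condition on ties. The error-correction rule converges on all finite separable sets, from all initial weights and in all orders, if and only if the activation function is a lexicographic maximizer for a chain of positive semidefinite forms compatible with the product. If the shortest such chain has length $r$, the worst-case number of mistakes at margin $\gamma$ has exact order $\gamma^{-(r+1)}$. Every integer exponent from $2$ on occurs. We make the criterion explicit in the complex, bicomplex, quaternionic and octonionic cases, and for all associative algebras with involution.
\end{abstract}

\maketitle

\section{Introduction}

Rosenblatt's perceptron \cite{rosenblatt} learns by adding to its weights the product of the output error and the input. By the theorem of Block \cite{block} and Novikoff \cite{novikoff}, it makes $O(\gamma^{-2})$ mistakes on data separated with margin $\gamma$, whatever the number of inputs and the order of presentation. The same holds for several classes when the output is the class of highest score; see \cite{duda} and, for structured outputs, \cite{collins}. Further sufficient conditions are given in \cite{HFG} and in the recent paper \cite{BT}, while \cite{KP} shows that convergence can be lost when the maximization is only approximate.

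The learning rule makes sense in any algebra with a conjugation. Over the complex numbers it is the rule of the multivalued neuron \cite{AAV,aizenberg,georgiou}, and Clifford neurons are studied in \cite{BS}. Alpay, Diki and Vajiac \cite{ADV} introduced the bicomplex rule. They proposed to find perceptron theorems for the quaternions, the hyperbolic numbers and higher dimensional algebras, commutative or not.

In this paper we answer that question with a necessary and sufficient condition on the algebra, the conjugation and the activation function. Whenever the condition holds, we also find the exact order of the number of mistakes. To our knowledge both the necessity and the exponents larger than $2$ are new, even for real inputs and vector outputs.

The closest earlier condition is that of de Castro and Valle \cite{CV}. They proved that hypercomplex Hopfield networks are stable when conjugation is an adjoint for a certain bilinear form and the activation function maximizes this form. Our condition has the same two ingredients. However, a single form does not suffice for a characterization, and the forms have to be constructed from the convergence of the algorithm.

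\subsection{Preliminaries: the error-correction rule}

Let $v_1,\dots,v_k\in\R^d$ be the codes of $k$ classes, and let $P(z)$ be a code which maximizes $\langle v_s,z\rangle$. Given an input $x\in\R^n$ of class $q$, the multiclass perceptron replaces its weight matrix $W$ by
\[
W+(v_q-P(Wx))\,x^\T .
\]
The classical proof compares two estimates. After $M$ mistakes, the component of $W$ along a separating matrix is at least of order $\gamma M$, while $\|W\|$ is at most of order $\sqrt M$. Both estimates come from the inequality
\begin{equation}\label{classical}
\langle v_q-P(z),z\rangle\le 0 .
\end{equation}
Our question is how much of \eqref{classical} is forced by convergence alone, when $P$ is not assumed to maximize anything and no inner product is singled out.

\subsection{Overview of our results}

Section~\ref{setting} introduces the neurons and their depth $r$, and states the main result, Theorem~\ref{main}. In Section~\ref{upper} we prove convergence with $O(\gamma^{-(r+1)})$ mistakes. Section~\ref{converse} proves the converse, and Section~\ref{lower} proves the matching lower bound for every convergent neuron. In Section~\ref{cases} we apply the criterion to particular algebras. One consequence is that the complex and bicomplex theorems of \cite{ADV} hold for arbitrary orders of presentation only after a correction of the sectors (Remark~\ref{sectors}).

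\section{Introduction to hypercomplex neurons}\label{setting}

\subsection{Algebras, activation functions and separability}

Let $\A$ be a real algebra of finite dimension $d$ with a unit $1$. The product is only assumed to be bilinear, and we identify $\R$ with $\R1$. We fix a linear map $x\mapsto x^*$ of $\A$ with $1^*=1$, called the conjugation, and a linear subspace $\I$ with $\R\subset\I\subset\A$, in which the inputs lie. The usual hypercomplex neuron has $\I=\A$, and $\I=\R$ gives the real perceptron with $d$ outputs. We also fix a Euclidean norm on $\A$; its choice affects only constants.

For $W\in\A^n$, $X\in\I^n$ and $e\in\A$ we write
\[
W\cdot X=\sum_{\nu=1}^n w_\nu x_\nu,\qquad eX^*=(ex_1^*,\dots,ex_n^*).
\]

\begin{definition}
An {\em activation function} is a map $P:\A\to\A$ with finitely many distinct values $v_1,\dots,v_k$, $k\ge2$, such that each set $C_s=P^{-1}(v_s)$ is contained in the closure of its interior $O_s$. The data $(\A,\I,*,P)$ form a {\em neuron}.
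\end{definition}

The condition says that ties are resolved in favor of a neighboring region. It implies that $\bigcup_sO_s$ is dense. We put $e_{qs}=v_q-v_s$ and fix points $c_s\in O_s$.

An {\em example} is a pair $(X,q)$ with $X\in\I^n$ and label $q\in\{1,\dots,k\}$. When it is presented, the perceptron algorithm makes the update
\begin{equation}\label{rule}
W\longleftarrow W+\bigl(v_q-P(W\cdot X)\bigr)X^* .
\end{equation}
It makes a {\em mistake} if $P(W\cdot X)\ne v_q$. A constant positive learning rate can be absorbed by rescaling the inputs and the weights.

\begin{definition}
A set of examples is {\em separable} if there is $\hW\in\A^n$ such that $\hW\cdot X\in O_q$ for all its elements $(X,q)$. It has {\em margin} $\gamma$ if moreover $\|\hW\|\le1$ and, for all its elements, $\|X\|\le 1$ and the open ball of radius $\gamma$ about $\hW\cdot X$ lies in $C_q$.

The neuron has the {\em perceptron property} if \eqref{rule} makes finitely many mistakes for every $n$, every initial vector, and every sequence of examples taken from a finite separable set.
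\end{definition}

We denote by $\mathcal M(\gamma)$ the supremum of the number of mistakes, starting from $W=0$, over all $n$ and all sequences taken from a set with margin $\gamma$.

\subsection{Chains of forms and the depth of a neuron}

By a {\em form} we mean a positive semidefinite symmetric real bilinear form $Q$ on $\A$. We extend it to vectors by $Q(W,W')=\sum_\nu Q(w_\nu,w'_\nu)$.

\begin{definition}
Let $\sim$ be an equivalence relation on the labels. A form $Q$ is {\em admissible} for $\sim$ if, whenever $q\sim s$,
\begin{align}
Q(e_{qs}x^*,w)&=Q(e_{qs},wx) &&\text{for } w\in\A,\ x\in\I,\label{A1}\\
Q(e_{qs},z)&\le0 &&\text{for } z\in C_s.\label{A2}
\end{align}
Given forms $Q_1,\dots,Q_r$, write $q\sim_js$ if $e_{qs}\in\ker Q_i$ for all $i<j$. The forms are a {\em chain} if each $Q_j$ is admissible for $\sim_j$. The chain is {\em complete} if $\sim_{r+1}$ is equality. The {\em depth} of the neuron is the least length of a complete chain, if there is one.
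\end{definition}

All labels are equivalent under $\sim_1$. If $e_{qs}\notin\ker Q_i$ for some $i$, we call the least such $i$ the {\em level} $\ell(q,s)$ of the pair. We set
\[
E_j=\operatorname{span}\{e_{qs}:q\sim_js\},\qquad
U_j=\operatorname{span}\{ex^*:e\in E_j,\ x\in\I\}.
\]

\begin{lemma}\label{criterion}
A form $Q$ is admissible for $\sim$ if and only if $Q(e_{qs}X^*,W)\le0$ whenever $q\sim s$ and $W\cdot X\in O_s$, for vectors of any length.
\end{lemma}

\begin{proof}
If $Q$ is admissible, then $Q(e_{qs}X^*,W)=Q(e_{qs},W\cdot X)\le 0$. Conversely, take $W=(c_s,tw,-t\,wx)$ and $X=(1,x,1)$, so that $W\cdot X=c_s$. Letting $t\to\pm\infty$ gives \eqref{A1}. Taking $W=z$ and $X=1$ gives \eqref{A2} on $O_s$, and then on $C_s$ by continuity.
\end{proof}

\begin{lemma}\label{regions}
Let $Q_1,\dots,Q_{j-1}$ be a chain, possibly empty, and put
\[
D_s=\{z\in\A:\ Q_{\ell(q,s)}(e_{qs},z)<0\ \text{ for all } q\not\sim_js\}.
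\]
\begin{enumerate}
\item[(a)] $U_j\subset\ker Q_i$ for $i<j$.
\item[(b)] $D_s$ is an open convex cone which contains $O_s$ and depends only on the $\sim_j$ class of $s$. On $D_s$, the function $P$ takes only values $v_q$ with $q\sim_js$.
\item[(c)] $D_s+ux=D_s$ for $u\in U_j$ and $x\in\I$.
\end{enumerate}
In particular, $O_s=D_s$ if the chain is complete.
\end{lemma}

\begin{proof}
For $q\sim_js$ and $i<j$ we have $Q_i(e_{qs}x^*,w)=Q_i(e_{qs},wx)=0$, which is (a).

A nonzero linear functional which is nonpositive on an open set is negative there, so $O_s\subset D_s$. Replacing $s$ by an equivalent label changes $e_{qs}$ by an element of all the kernels, and so does not change $D_s$. If $P(z)=v_q$ and $\ell(q,s)=i<j$, then $Q_i(e_{sq},z)\le0$ by \eqref{A2}, so $z\notin D_s$. This proves (b).

Finally, for $i=\ell(q,s)<j$ we have $Q_i(e_{qs},ux)=Q_i(e_{qs}x^*,u)=0$ by (a), which gives (c).
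\end{proof}

For a complete chain and $z\in O_s$, the value $v_s$ is therefore the unique lexicographic maximizer of $(Q_1(v,z),\dots,Q_r(v,z))$ among the values $v$ of $P$. Depth one corresponds to \eqref{classical}. We can now state the main result.

\begin{theorem}\label{main}
A neuron has the perceptron property if and only if it has a complete chain. In that case its depth $r$ is at most $\min(d,k-1)$, and there are constants $c,C>0$, depending only on the neuron, such that
\[
c\,\gamma^{-(r+1)}\le\mathcal M(\gamma)\le C\,\gamma^{-(r+1)}
\]
for all sufficiently small $\gamma>0$.
\end{theorem}

It is the combination of Theorems~\ref{thmupper}, \ref{thmconverse} and~\ref{thmlower}. Below, $c$ and $C$ are positive constants which may change from line to line.

\section{The convergence of the perceptron algorithm for a complete chain}\label{upper}

We apply Novikoff's argument to one level at a time, and treat the mistakes of the earlier levels as perturbations.

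\begin{theorem}\label{thmupper}
A neuron with a complete chain of length $r$ has the perceptron property. On a set with margin $\gamma\le1$, starting from $W_0$, it makes at most $C(\gamma^{-(r+1)}+\|W_0\|\gamma^{-r})$ mistakes.
\end{theorem}

\begin{proof}
Fix $j$ and let $\|W\|_j=Q_j(W,W)^{1/2}$. A mistake with label $q$ and output $v_s$ adds $\Delta=e_{qs}X^*$ to $W$, and $\|\Delta\|_j\le C$. If $\ell(q,s)>j$, then $\|\Delta\|_j=0$ by Lemma~\ref{regions}(a). If $\ell(q,s)=j$, then
\[
Q_j(\Delta,W)=Q_j(e_{qs},W\cdot X)\le0,\qquad
Q_j(\Delta,\hW)=Q_j(e_{qs},\hW\cdot X)\ge c\gamma .
\]
The second inequality holds because $Q_j(e_{qs},\cdot)$ is a nonzero functional which is nonnegative on $C_q$.

Let $M_j$ be the number of mistakes of level $j$ up to a given time, and let $K=M_1+\dots+M_{j-1}$. A mistake of level $j$ increases $\|W\|_j^2$ by at most $C^2$, and one of smaller level increases $\|W\|_j$ by at most $C$. Since $\sqrt{(a+b)^2+C^2}\le a+\sqrt{b^2+C^2}$ for $a,b\ge0$, induction on time gives
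\[
\|W\|_j\le\|W_0\|_j+CK+C\sqrt{M_j}.
\]
On the other hand, $Q_j(W-W_0,\hW)\ge c\gamma M_j-CK$. The Cauchy--Schwarz inequality yields $\gamma M_j\le C(\|W_0\|+K+\sqrt{M_j})$, and hence
\[
M_j\le C\bigl(\gamma^{-2}+\gamma^{-1}(\|W_0\|+K)\bigr).
\]
The bound follows by induction on $j$.

For an arbitrary finite separable set, the balls of some radius $\gamma>0$ about the points $\hW\cdot X$ lie in the corresponding sets $C_q$. The same proof then applies, with constants depending also on $\|\hW\|$ and $\max\|X\|$.
\end{proof}

\section{The converse of the perceptron convergence theorem}\label{converse}

Up to Theorem~\ref{thmconverse} we assume that the neuron has the perceptron property. We obtain its structure by ruling out several kinds of infinite runs.

\subsection{The shape of the decision regions}

The first part of the next proof adapts the equal sums obstruction of threshold logic \cite{muroga}.

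\begin{proposition}\label{cones}
There are nonzero linear functionals $\lambda_{qs}=-\lambda_{sq}$ on $\A$ such that
\begin{equation}\label{poly}
O_s=\{z:\lambda_{qs}(z)<0\ \text{ for all } q\ne s\}.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that the convex hulls of $O_s$ and $O_q$ meet, with $q\neq s$. The averages of finite lists of points of an open set form an open dense subset of its convex hull. Hence there are $z_1,\dots,z_N\in O_s$ and $z_1',\dots,z_N'\in O_q$, with repetitions allowed, such that $\sum z_i=\sum z_i'$.

Let $F\in\A^d$ be a basis of $\A$, and let $[z]\in\R^d$ be the coordinate vector of $z$, so that $F\cdot[z]=z$. Give the input $\eta([z_i],[z_i'])$ the label $q$, and the input $\eta([z_i'],[z_i])$ the label $s$. These $2N$ examples are separated by $(0,F/\eta)$. Start from $W_0=(F/\eta,0)$ and present each of them once. During these steps $W\cdot X=W_0\cdot X+O(\eta^2)$. For small $\eta$, the output is thus $v_s$ on the examples with label $q$, and $v_q$ on the others. The updates add up to zero, so the mistakes can be repeated forever, a contradiction.

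The two convex hulls are therefore disjoint open sets. Choose affine functions $h_{qs}=-h_{sq}$ which are positive on $O_q$ and negative on $O_s$. The open set $\{h_{qs}<0\text{ for all }q\ne s\}$ contains $O_s$ and misses the closure of every other $O_q$. It lies in $C_s$, and so equals $O_s$.

It remains to show that each $O_s$ is a cone, since the $h_{qs}$ can then be chosen linear. If $tO_s\not\subset O_s$ for some $t>0$, then the open set $tO_s$ meets some $C_q$ with $q\ne s$, and hence meets $O_q$. Exchanging the labels if necessary, we get $z\in O_s$ and $tz\in O_q$ with $t>1$. Then $h_{qs}(0)<0$, and we may normalize $h_{qs}=\lambda-1$ with $\lambda$ linear.

For a large $Y>1$, consider the examples
\[
((1,y),s),\qquad((t,y),q),\qquad y\in\{\pm1,\pm Y\},
\]
which are separated by $(z,0)$. If $(w_1,w_2)$ is correct on the four examples with a given $|y|$, then
\[
\lambda(w_1)+|y\lambda(w_2)|\le1,\qquad t\lambda(w_1)-|y\lambda(w_2)|\ge1 ,
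\]
and so $|\lambda(w_2)|\le(t-1)/(t+1)<1$.

Thus, when $|\lambda(w_2)|\ge1$, one mistake is available with $|y|=1$ and another with $|y|=Y$. They change $\lambda(w_2)$ by $\pm\lambda(e)$ and $\pm Y\lambda(e')$ respectively, where $e,e'$ belong to the finite set of differences of values of $P$. If $\lambda(e')=0$, the second mistake preserves $|\lambda(w_2)|\ge1$. Otherwise, provided $Y$ was chosen large enough, the two possible new values of $\lambda(w_2)$ differ by at least $2$, and one of them has modulus at least $1$. Again the mistakes can go on forever, a contradiction.
\end{proof}

\subsection{Walls and movable weights}

We now fix a chain $Q_1,\dots,Q_{j-1}$ which is not complete; it may be empty. We write $\sim$ and $U$ for $\sim_j$ and $U_j$, and use the cones $D_s$ of Lemma~\ref{regions}. Mistakes between equivalent labels move the weights only along $U$. We first show that the choice between equivalent labels depends only on a projection of the weights onto $U$.

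Consider a facet of the polyhedral cone $\overline{O_s}$ which meets $D_s$. Let $\lambda$ be a linear functional which vanishes on this facet and is negative on $O_s$. Choose a point $p\in D_s$ of the facet which lies on none of the hyperplanes $\ker\lambda_{ab}$ other than $\ker\lambda$. A small ball about $p$ is divided by $\ker\lambda$ into two open halves, and on each half all the $\lambda_{ab}$ have constant sign. By density and \eqref{poly}, each half lies in a single region. The half where $\lambda<0$ lies in $O_s$. The other lies in some $O_q$ with $q\ne s$, and $q\sim s$ by Lemma~\ref{regions}(b).

We call $(s,q,\lambda,p)$ a {\em wall} of $s$, and choose one wall for each such facet. Let $\Omega_s$ be the open convex cone on which the functionals of all the walls of $s$ are negative. Then
\begin{equation}\label{split}
O_s=D_s\cap\Omega_s .
\end{equation}
Indeed, the right side is convex and contains $O_s$. It contains no boundary point of $O_s$, since such a point would lie on a facet meeting $D_s$, where the functional of a wall vanishes.

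\begin{proposition}\label{projection}
There is a linear projection $\pi$ of $\A$ onto $U$ such that $\lambda((\pi w)x)=\lambda(wx)$ for the functional $\lambda$ of every wall and all $w\in\A$, $x\in\I$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the common kernel of all the functionals $w\mapsto\lambda(wx)$. It suffices to show that $U+\mathcal N=\A$, since we can then take $\ker\pi\subset\mathcal N$. We may assume $\mathcal N\neq\A$.

Choose among these functionals a basis $y_i(w)=\lambda_i(wx_i)$, $1\le i\le m$, of their span. Let $(s_i,q_i,\lambda_i,p_i)$ be the corresponding walls, and put $u_i=e_{q_is_i}x_i^*\in U$. If the matrix $(y_i(u_l))$ is invertible, then $(y_1,\dots,y_m)$ maps $U$ onto $\R^m$, and we are done.

Otherwise there is a nonzero $a\in\R^m$ with $u=\sum a_iu_i\in\mathcal N$. Choose $w$ with $y_i(w)=a_i$ for all $i$. Let $\delta_i$ be the standard basis vectors of $\R^m$. For each $i$ with $a_i\neq0$, consider the inputs
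\[
X_i^\pm=\eta\,(\delta_i,\pm a_ix_i)\in\I^{m+1},
\]
with label $q_i$ for $X_i^+$ and label $s_i$ for $X_i^-$. Put
\[
\hW=\eta^{-1}(p_1,\dots,p_m,\kappa w),\qquad W_0=\eta^{-1}(p_1,\dots,p_m,-\kappa w).
\]
Since $\lambda_i(p_i\pm\kappa a_iwx_i)=\pm\kappa a_i^2$, we can fix a small $\kappa>0$ such that $\hW$ separates the examples, while $W_0\cdot X_i^+\in O_{s_i}$ and $W_0\cdot X_i^-\in O_{q_i}$.

Start from $W_0$ and present each example once. During this pass $W\cdot X=W_0\cdot X+O(\eta^2)$, so for small $\eta$ the products stay in the same wrong regions. The total update is $(0,\dots,0,2\eta u)$. As $u\in U\cap\mathcal N$, translation by $ux$ preserves all the cones $D_s$ and $\Omega_s$, and hence all the $O_s$. Every later pass therefore repeats the same mistakes, a contradiction.
\end{proof}

\subsection{Existence of a complete chain}

\begin{proposition}\label{extend}
There is a form $Q$ which is admissible for $\sim_j$ and satisfies $E_j\not\subset\ker Q$.
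\end{proposition}

\begin{proof}
Let $m=\dim U\geq 1$. A basis of $U$ identifies $U^n$ with the real $m\times n$ matrices. We regard inputs as rows, which can be multiplied on the right by real matrices $G$. For $F$ with entries in $U$, $e\in E_j$ and matching sizes, we have
\begin{equation}\label{matrix}
F\cdot(XG)=(FG^\T)\cdot X,\qquad e(XG)^*=(eX^*)G .
\end{equation}
A {\em move} is a tuple $(q,s,F,X)$ with $q\sim s$, $q\ne s$, $F\in U^n$, $X\in\I^n$ and $F\cdot X\in\Omega_s$. Its matrix is $M=(e_{qs}X^*)F^\T$. The finite sums of the matrices $M+M^\T$ form a convex cone $\mathcal K$. We claim that $\mathcal K$ contains no positive definite matrix.

Suppose that the moves $(q_a,s_a,F_a,X_a)$, $1\le a\le N$, with matrices $M_a$, give a positive definite sum. A change of basis of $U$ acts on these matrices by congruence, so we may assume
\[
M:=\sum_aM_a=I+J,\qquad J^\T=-J .
\]
Then $M$ is invertible and $t^J=\exp(J\log t)$ is orthogonal. We will make the weights follow the spiral $t^M=t\,t^J$ with finitely many examples.

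Let $\eta>0$ be small. For integers $t\ge t_0=\lceil1/\eta\rceil$, let $Z_t$ be the matrix $M^{-1}t^M$ with its entries rounded down to multiples of $\eta$, and put $G_t=Z_{t+1}-Z_t$. The derivative of $M^{-1}t^M$ is $t^J$, so
\begin{equation}\label{spiral}
MZ_t=t\,t^J+O(\eta),\qquad G_t=t^J+O(\eta).
\end{equation}
Here and below the implied constants are independent of $t$ and $\eta$. The matrices $G_t$ are bounded and lie in a lattice, so there are only finitely many of them.

Use $m+k$ input coordinates, and let $\delta_1,\dots,\delta_k$ be the standard basis of $\R^k$. In round $t\geq t_0$, present for $a=1,\dots,N$ the input
\[
(X_aF_a^\T G_t,\ \eta\,\delta_{q_a})\qquad\text{with label } q_a .
\]
These examples form a finite set, separated by $(0,c_1/\eta,\dots,c_k/\eta)$. Start from the weights $(MZ_{t_0},c_1,\dots,c_k)$.

We show by induction that the output is always $v_{s_a}$. As long as this holds, \eqref{matrix} shows that the $a$-th example adds $M_aG_t$ to the first block $F$ of the weights. Thus $F=MZ_t$ at the start of round $t$, and $F=MZ_t+O(1)$ during it. By \eqref{spiral} we get $FG_t^\T=t(I+O(\eta))$. The weight which multiplies the entry $\eta$ of the input is $c_{q_a}+u$, with $u\in U$ and $\|u\|=O(\eta t)$. The next product is therefore
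\[
z=(FG_t^\T F_a)\cdot X_a+\eta u+\eta c_{q_a}=t\bigl(F_a\cdot X_a+O(\eta)\bigr).
\]
The first expression and Lemma~\ref{regions} give $z\in D_{q_a}=D_{s_a}$. The second gives $z\in\Omega_{s_a}$ when $\eta$ is small. By \eqref{split}, $z\in O_{s_a}$, which completes the induction. The run has infinitely many mistakes, and this contradiction proves the claim.

We can now separate $\mathcal K$ from the open cone of positive definite matrices. This gives a nonzero positive semidefinite form $Q_0$ on $U$ such that $Q_0(e_{qs}X^*,F)\le0$ for every move. Put $Q(a,b)=Q_0(\pi a,\pi b)$. If $q\sim s$, $q\neq s$ and $W\cdot X\in O_s$, then $(q,s,\pi W,X)$ is a move by Proposition~\ref{projection}, so $Q(e_{qs}X^*,W)\le0$. By Lemma~\ref{criterion}, $Q$ is admissible. If $E_j\subset\ker Q$, then \eqref{A1} would give $U\subset\ker Q$, that is, $Q_0=0$.
\end{proof}

\begin{theorem}\label{thmconverse}
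A neuron with the perceptron property has a complete chain of length at most $\min(d,k-1)$.
\end{theorem}

\begin{proof}
Start from the empty chain and apply Proposition~\ref{extend} until the chain is complete. Each step lowers $\dim E_j$, and $\dim E_1\le\min(d,k-1)$.
\end{proof}

\begin{remark}\label{zero}
If $U_1=\A$ and the perceptron property fails, then it already fails with zero initial weights. To see this, let $P(0)=v_{s_0}$, and write the initial vector $W_0$ of an infinite run as a finite sum of terms $e_{qs_0}X^*$.

An example supported on unused coordinates has product $0$. With such examples we can create, on new coordinates, weights $e_{q's_0}x^*$ which span $\A$. We then present $X$ with label $q$, extended on those coordinates by real entries chosen so that the product is $0$. This adds $e_{qs_0}X^*$ to the original coordinates. We repeat the procedure for each term, and then follow the given run with its inputs extended by zeros. Each added example also receives a coordinate of its own with entry $1$, which keeps the enlarged set separable.
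\end{remark}

\section{The exact number of mistakes}\label{lower}

In this section the neuron has the perceptron property. The forms admissible for a given relation are closed under addition, and $\ker(Q+Q')=\ker Q\cap\ker Q'$. So one of them has its kernel contained in the kernels of all the others. We choose $Q_1,Q_2,\dots$ successively in this way. By Proposition~\ref{extend} we reach a complete chain in which every level is attained by some pair. We denote its length by $r$ for now; it is at least the depth.

This construction is analogous to facial reduction in conic programming \cite{BW}. The number $r$ plays a role similar to that of the singularity degree in Sturm's error bounds \cite{sturm}. We use no result from that theory.

\subsection{Matrix form of the algorithm}

Let $H_j=U_j/(U_j\cap\ker Q_j)$, with the inner product induced by $Q_j$. The quotient map extends to a linear map $\varphi_j:\A\to H_j$, defined by
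\[
\langle\varphi_ju,\varphi_jw\rangle=Q_j(u,w),\qquad u\in U_j,\ w\in\A .
\]
Put $H=H_1\oplus\dots\oplus H_r$ and $\varphi=(\varphi_1,\dots,\varphi_r)$. Since $\varphi_j(U_j)=H_j$ and $\varphi_j(U_{j+1})=0$, downward induction gives
\begin{equation}\label{onto}
\varphi(U_j)=H_j\oplus\dots\oplus H_r .
\end{equation}

Fix orthonormal bases of $\I$ and of the $H_j$. Let $\bW$ be the matrix with columns $\varphi w_\nu$, let $\bX$ be the matrix with rows $x_\nu$, and put $T=\bW\bX$. Let $B_{qs}$ be the matrix of the map $x\mapsto\varphi(e_{qs}x^*)$. A superscript $j$ denotes the block of rows belonging to $H_j$. Then $B_{qs}^j=0$ for $j<\ell(q,s)$. For $j=\ell(q,s)$, \eqref{A1} gives
\[
Q_j(e_{qs},W\cdot X)=\langle B_{qs}^j,T^j\rangle ,
\]
with the trace inner product. Define
\[
\Gamma_s^j=\{Y:\langle B^j_{qs},Y\rangle<0\text{ whenever }\ell(q,s)=j\},\qquad
\Gamma_s=\Gamma_s^1\times\dots\times\Gamma_s^r .
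\]
By Lemma~\ref{regions}, $W\cdot X\in O_s$ if and only if $T\in\Gamma_s$. In particular these open convex cones are nonempty.

A mistake with label $q$ and output $v_s$ adds $B_{qs}\bX^\T$ to $\bW$. In the order $\succeq$ of symmetric matrices, it therefore increases $S=\bW\bW^\T$ by at least
\begin{equation}\label{gain}
N(q,s,T)=B_{qs}T^\T+TB_{qs}^\T .
\end{equation}

A {\em step of type} $(l,i)$ is a triple $(q,s,T)$ with $\ell(q,s)=l$, $T^i\in\Gamma_s^i$, and all the other blocks of $T$ equal to zero. Its matrix \eqref{gain} is supported on the blocks $(l',i)$ and $(i,l')$ with $l'\ge l$.

\begin{lemma}\label{pump}
For $2\le j\le r$ there is a finite list $L_j$ of steps, all of types $(l,i)$ with $l+i\ge2j-1$, such that the sum $G_j$ of their matrices is supported on the block $(j,j)$ and is at least $4^jI$ there. The list can be chosen to contain a step with $l=j$.
\end{lemma}

\begin{proof}
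We first find steps of types $(l,j)$, $l\ge j-1$, whose $(j,j)$ blocks have a positive definite sum. If there are none, separation gives a nonzero matrix $G\succeq0$ on $H_j$ such that $\langle GB_{qs}^j,Y\rangle\le0$ for all $q\sim_{j-1}s$ and $Y\in\Gamma_s^j$. Put $Q(a,b)=\langle G\varphi_ja,\varphi_jb\rangle$. For $q\sim_{j-1}s$ and $W\cdot X\in O_s$ we get
\[
Q(e_{qs}X^*,W)=\langle GB_{qs}^j,T^j\rangle\le0 .
\]
By Lemma~\ref{criterion}, $Q$ is admissible for $\sim_{j-1}$. The choice of $Q_{j-1}$ then gives $U_j\subset\ker Q_{j-1}\subset\ker Q$. Since $\varphi_j(U_j)=H_j$, this forces $G=0$, a contradiction.

Next we cancel the blocks off the diagonal. Fix $i$. If $\ell(q,s)>i$, then $\Gamma_q^i=\Gamma_s^i$, since these cones are defined by the same inequalities. Also $B_{sq}=-B_{qs}$. The sums of matrices of steps of types $(l,i)$, $l>i$, therefore form a linear space. The cones $\Gamma^i_s$ are open, and by \eqref{onto} the ranges of these $B_{qs}$ span $H_{i+1}\oplus\dots\oplus H_r$. Hence this space consists of all symmetric matrices supported on the blocks $(l,i)$ and $(i,l)$ with $l>i$.

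Applying this with $i=j-1$ and $i=j$ removes all blocks other than $(j,j)$, using only types with $l+i\ge2j-1$. We multiply all the $T$ by a large constant to obtain the bound $4^jI$. Finally, we add a cancelling pair $(q,s,T)$, $(s,q,T)$ of type $(j,j-1)$.
\end{proof}

\subsection{The lower bound}

The mistakes of each level will be used to enlarge the weights of the next level, which can then sustain more mistakes.

\begin{theorem}\label{thmlower}
We have $\mathcal M(\gamma)\ge c\gamma^{-(r+1)}$ for all small $\gamma>0$, and $r$ is the depth of the neuron.
\end{theorem}

\begin{proof}
Let $\rho$ be a positive integer. All constants below are independent of $\rho$. For integers $\tau\ge1$ put $\sigma_j(\tau)=\rho\tau^{j-1}$, and let $\Sigma_\tau$ be the diagonal matrix equal to $\sigma_j(\tau)I$ on $H_j$. We build a run from $W=0$, and a vector $\hW$ such that $\hW\cdot X=c_q$ for every example $(X,q)$ of the run.

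\smallskip
{\em Preparation.} Let $P(0)=v_{s_0}$. The elements $u=e_{qs_0}x^*$ with $q\ne s_0$ span $U_1$. By \eqref{onto} there is a finite list of such pairs $(q,x)$ with $\sum\varphi(u)\varphi(u)^\T\succeq I$. Take $\rho^2$ copies of this list. For each pair, introduce two new coordinates and present the example with label $q$, entries $x$ and $1$ on these coordinates, and zeros elsewhere. Its product is $0$, so it is a mistake, and it puts the weight $u$ on the first coordinate.

We call the first coordinate {\em free}, and set $\hW=0$ there. On the second coordinate we set $\hW=c_q$. All later inputs vanish on it, so we omit it from $\bW$. We also introduce $k$ {\em label coordinates}, on which the inputs have been zero so far. On the $q$-th of them we set $\hW=c_q/\delta$, where $\delta>0$ is chosen below.

Thus $\bW=(\bF,b_1,\dots,b_k)$, where $\bF$ consists of the free columns. At this point $b_q=0$ and $S\succeq\rho^2I=\Sigma_1^2$. There have been at least $\rho^2$ mistakes, and if $r=1$ the run ends here.

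\smallskip
{\em The schedule.} Let $r\ge2$ and fix $T_s\in\Gamma_s$. The run continues with rounds $\tau=1,\dots,\rho$, each consisting of $\Lambda$ passes. In a pass we go through the lists $L_2,\dots,L_r$. For each step $(q,s,T)\in L_j$ of type $(l,i)$ we present $\sigma_l(\tau)$ examples with label $q$, each chosen so that $\bW\bX$ equals
\begin{equation}\label{target}
T'=\Lambda^{-1}\rho\,\tau^{2j-2-l}\,T+\eta T_s .
\end{equation}
Here $0<\eta\le1$. Since $T'\in\Gamma_s$, each of these examples is a mistake with output $v_s$. We show by induction that \eqref{target} can always be realized by an input of bounded norm.

\smallskip
{\em A lower bound for $S$.} First leave out the terms containing $\eta$. In one pass, a step of $L_j$ contributes $\Lambda^{-1}\rho^2\tau^{2j-3}N(q,s,T)$ to the sum of the matrices \eqref{gain}. A complete pass thus contributes a positive semidefinite matrix, and a complete round contributes
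\[
\sum_{j=2}^r\rho^2\tau^{2j-3}G_j\succeq\Sigma_{\tau+1}^2-\Sigma_\tau^2 ,
\]
because $(\tau+1)^{2j-2}-\tau^{2j-2}\le4^j\tau^{2j-3}$.

A step of $L_j$ affects only blocks $(l',i)$ with $l'+i\ge2j-1$, and for these $\sigma_{l'}(\tau)\sigma_i(\tau)\ge\rho^2\tau^{2j-3}$. The contribution $N'$ of an incomplete pass therefore satisfies $\|\Sigma_\tau^{-1}N'\Sigma_\tau^{-1}\|\le C/\Lambda$. We fix $\Lambda$, independently of $\rho$, so that this is at most $1/4$. The schedule is finite, so we can choose $\eta$, depending on $\rho$, such that the norms of all the omitted terms add up to at most $1/4$. Since $\Sigma_\tau\succeq I$, throughout round $\tau$ we have
\begin{equation}\label{Sbound}
\Sigma_\tau^{-1}S\,\Sigma_\tau^{-1}\succeq\tfrac12I .
\end{equation}

\smallskip
{\em The inputs.} An example with label $q$ will have the entry $\delta$ on the $q$-th label coordinate, and $0$ on the other label coordinates. Its mistake adds $\delta\varphi(e_{qs})$ to $b_q$, and changes $b_q^j$ only if $\ell(q,s)\le j$. Rounds $1,\dots,\tau$ contain at most $C\tau\sigma_j(\tau)\le C\rho\,\sigma_j(\tau)$ such mistakes. Hence $\|\Sigma_\tau^{-1}b_q\|\le C\delta\rho$. We take $\delta=c/\rho$, with $c$ so small that $\sum_q\|\Sigma_\tau^{-1}b_q\|^2\le1/4$.

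Since $S=\bF\bF^\T+\sum_qb_qb_q^\T$, it follows from \eqref{Sbound} that $A=\Sigma_\tau^{-1}\bF$ satisfies $AA^\T\succeq\frac14I$. Let $\iota$ be the row of coordinates of $1\in\I$. On the free coordinates we take the input
\[
\bX_{\rm free}=A^\T(AA^\T)^{-1}\Sigma_\tau^{-1}(T'-\delta\,b_q\iota).
\]
Then $\bW\bX=\bF\bX_{\rm free}+\delta\, b_q\iota=T'$ and $\hW\cdot X=c_q$. The inequality $2j-2-l\le i-1$ gives $\|\Sigma_\tau^{-1}T'\|\le C$, and so $\|X\|\le C$. This completes the induction.

\smallskip
{\em Counting.} The list $L_r$ contains a step with $l=r$. The run therefore has at least $\sum_{\tau\le\rho}\rho\tau^{r-1}\ge\rho^{r+1}/r$ mistakes, and this bound also holds for $r=1$. All inputs satisfy $\|X\|\le R$ and $\|\hW\|\le R\rho$, for a constant $R$.

Dividing the inputs by $R$ divides the weights by $R$ and the products by $R^2$. The outputs do not change, since each product is $0$ or lies in one of the cones $O_s$. The vector $\hW/(R\rho)$ shows that the new set has margin $c/\rho$. Thus $\mathcal M(c/\rho)\ge\rho^{r+1}/r$, and the estimate follows because $\mathcal M$ is nonincreasing. By Theorem~\ref{thmupper}, no complete chain is shorter than $r$.
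\end{proof}

\section{The perceptron theorem in particular algebras}\label{cases}

\subsection{The complex, quaternionic and octonionic cases}

Here the classical condition \eqref{classical} turns out to be necessary.

\begin{corollary}\label{division}
Let $\A=\I$ be $\R$, $\C$, $\mathbb H$ or $\mathbb O$, with the usual conjugation. The perceptron property holds if and only if, for every $z$, $P(z)$ maximizes $\Re(v\overline z)$ among the values $v$ of $P$. In that case $\mathcal M(\gamma)$ has order $\gamma^{-2}$.
\end{corollary}

\begin{proof}
The inner product $\langle a,b\rangle=\Re(a\overline b)$ satisfies $\langle ax,b\rangle=\langle a,b\overline x\rangle$ and $\langle ax,bx\rangle=\langle a,b\rangle|x|^2$. If $P$ is a maximizer, this inner product is a complete chain of length one.

Conversely, Proposition~\ref{extend} gives a nonzero form $Q$ admissible for $\sim_1$. Put $e=e_{12}$ and write $Q(e,\cdot)=\langle a,\cdot\rangle$. By \eqref{A1}, $Q(ex,w)=\langle a,w\overline x\rangle=\langle ax,w\rangle$. Hence
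\[
Q(ex,ex)=\langle a,e\rangle|x|^2=\frac{\langle a,e\rangle}{|e|^2}\,|ex|^2 .
\]
As $ex$ ranges over $\A$, the form $Q$ is a positive multiple of the inner product, and \eqref{A2} is the assertion.
\end{proof}

\begin{remark}\label{sectors}
Let $\varepsilon=e^{2\pi{\bf i}/k}$. The activation function of \cite[Definition 3.1]{ADV} equals $\varepsilon^l$ for $2\pi l/k\le\arg z<2\pi(l+1)/k$. It is not a maximizer: for $\arg z$ slightly less than $2\pi/k$ we have $P(z)=1$ and $\Re(\varepsilon\overline z)>\Re\overline z$. So inequality \eqref{classical}, which is used in the proof of \cite[Theorem 3.5]{ADV}, fails.

By Corollary~\ref{division} and Remark~\ref{zero}, the conclusion of that theorem also fails, for every $k\ge 2$, on some sequence from a finite separable set, with a constant learning rate and zero initial weights. The same sequence, placed in both idempotent components, applies to the bicomplex statement \cite[Theorem 4.5]{ADV}. Convergence in every order is restored, with order $\gamma^{-2}$, if each sector is centered at its root of unity. Equivalently, one may keep the sectors and multiply the error by $e^{\pi{\bf i}/k}$.
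\end{remark}

\subsection{The bicomplex, hyperbolic and Clifford cases}

Suppose that $\A=\I$ is associative and that $*$ is an involution, so that $a^{**}=a$ and $(ab)^*=b^*a^*$. A real linear functional $f$ is {\em positive} if $f(a^*)=f(a)$ and $f(aa^*)\ge0$ for all $a$.

\begin{corollary}\label{assoc}
The perceptron property holds if and only if there are positive functionals $f_1,\dots,f_r$ such that, for all $s$ and $z\in O_s$, the value $v_s$ is the unique lexicographic maximizer of
\[
\bigl(f_1(vz^*),\dots,f_r(vz^*)\bigr)
\]
among the values $v$ of $P$. The depth is the least such $r$.
\end{corollary}

\begin{proof}
Given the functionals, the forms $Q_j(a,b)=f_j(ab^*)$ satisfy \eqref{A1}. Maximality gives \eqref{A2}, and uniqueness gives completeness.

Conversely, take a complete chain and write $Q=Q_j$. The space $U_j$ is a right ideal. For $u=ey^*$ with $e\in E_j$ we have
\[
Q(ux^*,w)=Q(e(xy)^*,w)=Q(e,wxy)=Q(u,wx),
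\]
and so $Q(ux^*,w)=Q(u,wx)$ for all $u\in U_j$. The functional $Q(\cdot,1)$ vanishes on $\ker Q$, so there is $g\in U_j$ with $Q(u,g)=Q(u,1)$ for all $u\in U_j$.

Put $f_j(a)=Q(ga,g)$. Then $f_j(ab^*)=Q(ga,gb)$, so $f_j$ is positive. For $u\in U_j$ and $b\in\A$ we have
\[
Q(u,gb)=Q(ub^*,g)=Q(ub^*,1)=Q(u,b).
\]
Using this twice, we get $f_j(ez^*)=Q(ge,gz)=Q(e,gz)=Q(e,z)$ for $e\in E_j$. The functionals therefore make the same lexicographic comparisons as the chain.
\end{proof}

If $gg^*=-1$ for some $g$, every positive functional has $f(1)=0$ and vanishes by the Cauchy--Schwarz inequality. Then {\em no} activation function has the perceptron property. This applies to the hyperbolic numbers with their hyperbolic conjugation. It also applies to every Clifford algebra with a generator of square $+1$, equipped with the Clifford conjugation.

Recall that $\BC$ is generated by two commuting imaginary units ${\bf i}$ and ${\bf j}$. Its conjugations $\overline Z$, $Z^\dagger$ and $Z^*$ change the sign of ${\bf i}$, of ${\bf j}$ and of both, respectively. We write $Z=Z^{(1)}{\bf e}_1+Z^{(2)}{\bf e}_2$, with ${\bf e}_{1,2}=(1\pm{\bf ij})/2$ and $Z^{(1)},Z^{(2)}\in\C$.

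\begin{corollary}
Let $\A=\I=\BC$. With the conjugation $\overline Z$ or $Z^\dagger$, no activation function has the perceptron property. With the conjugation $Z^*$, put $R_i=\Re(v^{(i)}\overline{Z^{(i)}})$. The perceptron property holds if and only if, on $\bigcup_sO_s$, the value $P(Z)$ is
\begin{enumerate}
\item[(a)] the unique maximizer of $aR_1+bR_2$, for some fixed $a,b\ge0$; or
\item[(b)] the unique lexicographic maximizer of $R_1$ and $R_2$, taken in a fixed order.
\end{enumerate}
The order of $\mathcal M(\gamma)$ is $\gamma^{-2}$ when (a) holds, and $\gamma^{-3}$ when only (b) holds.
\end{corollary}

\begin{proof}
The first assertion follows from ${\bf j}\,\overline{\bf j}={\bf i}\,{\bf i}^\dagger=-1$. The conjugation $Z^*$ conjugates both idempotent coordinates, so its positive functionals are $a\Re Z^{(1)}+b\Re Z^{(2)}$ with $a,b\ge0$. Take a shortest sequence in Corollary~\ref{assoc}. If $f_1$ has $a,b>0$, its form is definite and $r=1$. Otherwise, the values which $f_1$ does not distinguish agree in one coordinate. If there are such values, $f_2$ compares the other coordinate and distinguishes all of them.
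\end{proof}

\subsection{Neurons of every depth}

Let $\A=\R^d$, with the componentwise product and $x^*=x$, and let $\I=\R$ or $\I=\A$. For $d=2$ this is the hyperbolic algebra in idempotent coordinates. Consider the following decision list. If $z_s$ is the first negative coordinate of $z$, put
\[
P(z)=v_s=(1,\dots,1,-1,0,\dots,0),
\]
with $-1$ in position $s$. If no coordinate is negative, put $P(z)=v_{d+1}=(1,\dots,1)$.

\begin{corollary}
This neuron has the perceptron property, and $\mathcal M(\gamma)$ has order $\gamma^{-(d+1)}$.
\end{corollary}

\begin{proof}
The forms $Q_j(a,b)=a_jb_j$, $1\le j\le d$, are a complete chain. Now take any chain, and suppose that the labels $j,\dots,d+1$ are equivalent under $\sim_j$. For $q,q'>j$, the vector $e=e_{qq'}$ is supported on the coordinates larger than $j$, so $C_j+\R e=C_j$. By \eqref{A2} we get $Q_j(e_{qj},e)=Q_j(e_{q'j},e)=0$, and hence $Q_j(e,e)=0$. The labels $j+1,\dots,d+1$ are thus equivalent under $\sim_{j+1}$. By induction, no chain of length less than $d$ is complete.
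\end{proof}

The same argument, applied to the real parts of the two idempotent coordinates, shows that the order $\gamma^{-3}$ does occur for bicomplex neurons.

\section{Conclusions and Future Work}

A multivalued neuron trained by error correction either makes infinitely many mistakes on some finite separable set, or has a depth $r$ and makes on the order of $\gamma^{-(r+1)}$ mistakes in the worst case. Among convergent neurons, Novikoff's bound characterizes depth one, and no choice of algebra improves its exponent.

Our converse chooses the order of presentation, and it makes no claim about an order prescribed in advance. The lower bound uses about $\gamma^{-2}$ inputs, and we have not determined the exponent for each fixed number of inputs. It would also be interesting to find the corresponding criterion for activation functions with infinitely many values.

\end{document}
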